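# The Cost of the Ambient Dimension for Slabwise Score Matching on Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score networks for manifold data act on the ambient space. The known Wasserstein guarantees for their empirical risk minimizers carry a power of the ambient dimension $D$, while the minimax rate does not. We determine how much of this dependence is necessary. For $\beta$-Hölder densities on $d$-manifolds with $C^k$-bounded geometry and $d\ge3$, score matching on dyadic time slabs with ReLU networks of $S$ weights and polylogarithmic depth has worst-case Wasserstein-1 risk

$$(1\wedge D/S)^{k/d}+S^{-(\beta+1)/d}+(S\wedge n)^{1/2-1/d}n^{-1/2}$$

up to logarithmic factors. The lower bound holds for every minimizer and every $S$ outside a polylogarithmic window around $n$. The upper bound uses a safeguard on the sampler's output, which the lower bound also allows. Over these sizes, the minimax exponent is attained exactly when $D\le n^{\frac{d}{d+2\beta}(1-\frac{\beta+1}{k})+o(1)}$. Once $D\ge n^{1-1/k}$, no size and no time grid improves on the exponent of the empirical measure. The main ingredient is a resampling argument showing that training on later slabs cannot cancel the overfitting of earlier ones.

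## 1 Introduction

Score-based generative models (SGMs) [SSK+21] learn a vector field on $\mathbb R^D$ even when the data lie on a manifold of dimension $d\ll D$. For a $\beta$-Hölder density on such a manifold and $d\ge3$, the minimax rate in Wasserstein-1 distance is

$$\mathfrak r_n=n^{-(\beta+1)/(d+2\beta)},$$

with no dependence on $D$ [Div22, ADR24].

Fu, Suzuki, Lee and Nitanda [FSLN26] study the estimator that splits time into slabs and performs empirical risk minimization (ERM) over sparse ReLU networks on each slab. They bound its risk by $\tilde O(D^{O_\beta(d)}\mathfrak r_n)$. For fixed geometry, their conditions allow $D$ to grow as a power of $n$ with exponent $O_\beta(d^{-2})$. In their Appendix A.2 they suggest that an ambient network class should pay more for $D$ than an estimator that first reconstructs the support. They give no lower bound.

We prove this suggestion and compute the cost. Suppose the geometry is bounded up to order $k\ge\beta+1$. Up to logarithms, the best risk over the network sizes covered by Theorem 5.2 is

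$$
\begin{cases}
\mathfrak r_n, & D\le D_\star:=n^{\frac{d}{d+2\beta}\left(1-\frac{\beta+1}{k}\right)},\\[2pt]
\left(D^{1-2/d}/n\right)^{k/(2k+d-2)}, & D_\star\le D\le n^{1-1/k},\\[2pt]
n^{-1/d}, & D\ge n^{1-1/k}.
\end{cases}
\tag{1}
$$

For example, when $d=k=4$ and $\beta=1$, the three rates are $n^{-1/3}$, $D^{1/5}n^{-2/5}$ and $n^{-1/4}$.

The mechanism is as follows. A manifold can bend in a different ambient direction on each patch, so the class needs about $D$ weights per patch. On a simple manifold these weights are free, and ERM spends them on sampling noise. The difficulty is to prove this last assertion for the generated law, over a nonconvex class, and when the network is far too small to memorize the sample.

| Paper | Score class | $\mathsf W_1$ result |
|---|---|---|
| [TY24] | fixed ambient networks | $\tilde O(C_D\,\mathfrak r_n)$ |
| [ZHZ+26], [FSLN26] | fixed ambient networks | $\tilde O(D^{O_\beta(d)}\mathfrak r_n)$ |
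| [ADR24], revised version | built from a support estimate | $\tilde O(\mathfrak r_n)$ if $k\ge\frac{d(\beta+1)}{d-2}$ |
| This paper | fixed ambient networks | matching bounds (1) |

**Comparison with prior manifold analyses.** The earlier results in the table are upper bounds. The best of them, due to Azangulov, Deligiannidis and Rousseau, is free of $D$ because local subspaces are extracted from the sample before training. Formula (1) shows that such preprocessing is unnecessary for $D\le D_\star$, and that tuning the network size cannot replace it for larger $D$.

**Comparison with work on memorization.** It is known that the empirical score reproduces the sample [LCL24], and that networks whose size grows with $n$ can represent it [YZTC25]. These facts concern the range $S\gg n$. The threshold $D_\star$ is determined in the range $S\ll n$, where we know of no earlier Wasserstein lower bound due to overfitting by deep score networks. Appendix A discusses further related work.

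### 1.1 Our contributions

1. *An overfitting law.* Even for the uniform law on a flat torus, every ERM with $D\ll S\ll n$ weights has error at least $S^{1/2-1/d}n^{-1/2}$, up to logarithms (Theorem 5.1).
2. *The risk as a function of $S$, $D$ and $n$.* Theorem 5.2 gives matching bounds, which imply (1). In particular, with a dyadic grid and an output safeguard, the factor $D^{O_\beta(d)}$ disappears for $D\le D_\star$.
3. *A limit for all time grids.* Corollary 5.4 applies to the grid of [FSLN26] and to a single network shared across all times. It excludes no network size.

**Technical overview.** The evidence lower bound shows that the generated density is approximately a sum of contributions from the slabs. Slabs with noise above roughly $S^{-1/d}$ fit the empirical score, so their contribution correlates positively with the sampling noise at that scale. Slabs with much smaller noise cannot move mass far enough to affect this correlation. On the slabs in between, the minimizer has no explicit description. There we construct a second sample with the same law and the opposite low-frequency noise. Comparing the two empirical minima shows that the contribution of these slabs is nonnegative up to a lower-order term.

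## 2 Background

### 2.1 Notation

Fix $d\ge3$, $\beta>0$, an integer $k\ge\beta+1$, a constant $a\ge1$ and a sufficiently large integer $K$. Throughout, $n$ is large and $2d<D\le n^a$. Constants $c,C$ may depend on these fixed quantities and on the fixed exponents below, but never on $n$, $D$ or $S$.

We write $A\lesssim_{\log}B$ if $A\le B\log^Cn$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Norms are Euclidean, and $\mu f=\int f\,d\mu$. We use the dual form $\mathsf W_1(\mu,\nu)=\sup\{\mu f-\nu f:\mathrm{Lip}(f)\le1\}$. The Hellinger distance is normalized by $H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$, so that

$$\mathrm{TV}\le\sqrt2H,\qquad 2H^2\le\mathrm{KL},\qquad \nu(A)\le2\mu(A)+4H^2.\tag{2}$$

**Neural network class.** For $S\le n^{O(1)}$, let $\mathcal F(S)$ be the clipped sparse ReLU class of [FSLN26], with the following parameters.

- The hidden widths are $S$, and at most $S$ parameters are nonzero.
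- The depth is $L=\lceil\log^bn\rceil$ for a sufficiently large constant $b$. The weights are bounded by some $B\in[2,e^L]$.
- The input $x$ is truncated to $[-B_x,B_x]^D$, where $\log n\le B_x\le n^{O(1)}$. Then $(x,t)$ is rescaled to the unit cube.
- Each output coordinate is clipped at $\pm\gamma/\sigma_t$, where $2(a+8)\log n\le\gamma^2\le n^{O(1)}$ and $\sigma_t$ is defined below.

By [Suz19, Lemma 3], the logarithm of the sup-norm $\eta$-covering number of such a class is at most $CSL\log(L(S+D)B/\eta)$. In particular,

$$\log\mathcal N(n^{-C},\mathcal F(S),\|\cdot\|_\infty)\lesssim_{\log}S.\tag{3}$$

### 2.2 Score-based Generative Models

**Forward process and loss.** The forward process is $dX_t=-X_t\,dt+\sqrt2\,dB_t$. Thus $X_t=m_tX_0+\sigma_tZ$, where $m_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$ and $Z$ is standard Gaussian. If $X_0\sim\mu$, we write $\mu_t$ for the law of $X_t$ and $s_\mu$ for its score. For a point mass the score is $s_y(x,t)=(m_ty-x)/\sigma_t^2$. The target is $P_0$, its score is $s^*$, and $P_n$ is the empirical measure of the sample $x^{(1)},\dots,x^{(n)}$. For a set of times $U$, put

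$$\ell_U(s,y)=\int_U\mathbb E\big[\|(s-s_y)(X_t,t)\|^2\,\big|\,X_0=y\big]dt,$$

$$\mathcal L_U^\mu(s)=\int_U\mu_t\|s-s_\mu\|^2\,dt=\mu\big[\ell_U(s,\cdot)-\ell_U(s_\mu,\cdot)\big].$$

**Slabwise ERM.** Let $n^{-O(1)}\le t_0\le1/2$, and let $T=O(\log n)$ be an integer with $T\ge(a+5)\log n$. A *design of size $S$* is a partition of $[t_0,T]$ into at most $\log^2n$ slabs $I_j=[t_{j-1},t_j]$, together with budgets

$$\min\{S,\ \Lambda_0(D+\sigma_{t_{j-1}}^{-d})\}\le S_j\le S.\tag{4}$$

Here $\Lambda_0$ is the power of $\log n$ in Proposition 3.1. The design may depend on everything except the sample and the target.

Condition (4) holds for the common budget $S_j=S$. It also holds if the lowest-noise slab has the largest budget and the others have at least $\sigma_{t_{j-1}}^{-d}(D\vee\log n)^p$ weights for a large $p$. This is the pattern used in [FSLN26].

An *ERM* is any measurable choice of $\hat s|_{I_j}\in\mathcal F(S_j)$ that minimizes $P_n\ell_{I_j}$ to within $n^{-6}$ on each slab. The *dyadic grid* has $t_j=2^{j-J}$ for $0\le j\le J$, followed by slabs of length one.

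**Generating new samples.** We index the reverse process by forward time. It starts from $\mathcal N(0,I_D)$ at time $T$ and runs down to $t_0$, with drift $x+2\hat s(x,t)$ and diffusion coefficient $\sqrt2$. Replacing the initial law by $\mu_T$, for any $\mu$ on $[0,1]^D$, changes the path law by at most $C\sqrt De^{-T}\le n^{-5}$ in total variation.

The *plain sampler* outputs $X_{t_0}$, as in [FSLN26]. On the dyadic grid we also consider the *guarded sampler*, which runs the same process but checks its output against the denoised path. For $1\le j\le J$, set

$$V_j=\frac1{|I_j|}\int_{I_j}\frac{X_t+\sigma_t^2\hat s(X_t,t)}{m_t}\,dt,\qquad\rho_j=\sqrt{t_j}\log^2n.$$

Set also $V_0=X_{t_0}$ and $\rho_0=\sqrt{Dt_0}\log^2n$. Start from $\hat y_{J+1}=o:=(\frac12,\dots,\frac12)$. For $j=J,\dots,0$, let $\hat y_j$ be the projection of $V_j$ onto the ball $B(\hat y_{j+1},\rho_j)$. The output is $\hat y_0$. For either sampler, $\widehat P$ denotes the law of the output given the sample.

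### 2.3 Manifold Hypothesis

**Definition 2.1.** The class $\mathcal P_D$ consists of the laws $P_0=p_0\,\mathrm{vol}_{\mathcal M}$ with the following properties.

1. $\mathcal M\subset[0,1]^D\cap B(o,K)$ is a closed $C^\infty$ $d$-manifold of reach at least $1/K$, and $1/K\le p_0\le K$.
2. $P_0=\sum_i(z_i)_\#(a_i\,du)$, with at most $K$ terms. The smooth maps $z_i:[0,1]^d\to\mathcal M$ satisfy $\|z_i(u)-z_i(v)\|\ge\|u-v\|/K$ and $\|\partial^\alpha z_i\|\le K$ for $1\le|\alpha|\le k$. The functions $a_i\ge0$ are supported in the open cube and have $\beta$-Hölder norm at most $K$.

These are the assumptions and the chart decomposition of [FSLN26], with constants independent of $D$ and $n$. The reach bound gives $P_0(B(y,r))\ge cr^d$ for $y\in\mathcal M$ and $r\le1$ [NSW08, Lemma 5.3].

Our hard instances are perturbations of the uniform law $P^\circ$ on the flat torus

$$\tau(u)=o+\tfrac14(\cos2\pi u_1,\sin2\pi u_1,\dots,\cos2\pi u_d,\sin2\pi u_d,0,\dots,0).$$

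Fix a smooth $\phi$ supported in $(0,1)^d$ with $|\phi|\le1$, $\int\phi=0$ and $c_\phi:=\int\phi^2>0$. For $1/h\in\mathbb N$, cut $[0,1]^d$ into $N=h^{-d}$ cells $Q$ of side $h$, and let $\phi_Q$ be the copy of $\phi$ rescaled to $Q$. We regard $\phi_Q$ also as a function on the torus.

## 3 Score Approximation on Smooth Manifolds

The first result counts the weights needed to represent a score. Only the description of the geometry is multiplied by $D$.

**Proposition 3.1.** There is $\Lambda_0=\log^Cn$ with the following properties. Let $I\subset[t_0,T]$ be an interval, and let $\sigma$ be the noise level at its left end.

(i) If $\mu=P^\circ$ and $S\ge\Lambda_0D$, then some $s\in\mathcal F(S)$ has $\mathcal L_I^\mu(s)\le n^{-6}$. The same holds if $\mu$ is the empirical measure of $n$ points of the torus and $S\ge\Lambda_0(D+(\sigma^{-d}\wedge n))$.

(ii) Let $P_0\in\mathcal P_D$, let $I$ be a slab of the dyadic grid, and let $S\ge\Lambda_0D$. Put $\varepsilon=(\Lambda_0D/S)^{k/d}$ and $h_0=(\Lambda_0/S)^{1/d}$. If $\varepsilon\le\sigma$, then some $s\in\mathcal F(S)$ has

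$$\mathcal L_I^{P_0}(s)\le C\varepsilon^2/\sigma^2+Ch_0^{2\beta}\mathbf 1\{\sigma<h_0\}+n^{-6}.$$

Both costs are necessary, however the networks are trained.

**Proposition 3.2.** For every design of size $S$ and either sampler, there is $P_0\in\mathcal P_D$ such that every choice of networks gives

$$\mathsf W_1(P_0,\widehat P)\gtrsim_{\log}(1\wedge D/S)^{k/d}+S^{-(\beta+1)/d}.$$

The proofs are in Appendix B.

## 4 Score Estimation on Smooth Manifolds

**The loss as a likelihood.** Let $U$ be a union of slabs and $s$ a clipped score on $U$. Let $\mathbb P$ be the joint law of $X_0\sim P_0$ and $(X_t)_{t_0\le t\le T}$. Define a second law $\mathbb Q_U$ as follows. Start from the true law of $X_T$, and run the reverse process with $s$ on $U$ and $s^*$ elsewhere. Then draw $X_0$ from its true conditional law given $X_{t_0}$. Let $q_U$ be the density of this $X_0$ with respect to $P_0$, and put

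$$g_U=\ell_U(s,\cdot)-\ell_U(s^*,\cdot),\qquad\mathcal H_U=1-P_0e^{-g_U/2},\qquad H_U=H(\mathbb P,\mathbb Q_U).$$

**Lemma 4.1.**

(i) $q_U\ge e^{-g_U}$ and $H_U^2\le\mathcal H_U$.

(ii) $\mathbb P\big(\int_U\|(s-s^*)(X_t,t)\|^2dt>1\big)\le10H_U^2$.

(iii) If $U$ is partitioned into $U_1,U_2,U_3$, then

$$\Big\|q_U-1-\sum_{i=1}^3(q_{U_i}-1)\Big\|_{L^1(P_0)}\le C\Big(\mathcal H_U+\sum_{i=1}^3\mathcal H_{U_i}\Big).$$

From now on these objects refer to an ERM $\hat s$. Let $\mathcal A_U=\sum_{I_j\subset U}\inf_{\mathcal F(S_j)}\mathcal L^{P_0}_{I_j}$ be the approximation error on $U$.

**Proposition 4.2 (Oracle inequalities).** For $P_0\in\mathcal P_D$, every union of slabs $U$ and every grid point $t$,

$$\mathbb E\,\mathcal H_U\lesssim_{\log}\mathcal A_U+\frac Sn,\qquad\mathbb E\,H_{[t,T]}^2\le\mathcal A_{[t,T]}+\frac{C\sigma_t^{-d}}n.$$

**Correlation with the sampling noise.** Now let $P_0=P^\circ$, and fix $h$ with $N=h^{-d}\le n/\log^2n$. Let $Q_i$ be the cell of $x^{(i)}$. Given the sample, draw independent signs $\zeta_i\in\{\pm1\}$ with means $\phi_{Q_i}(x^{(i)})$. These signs are used only in the analysis. Define

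$$\Delta_Q=\sum_{i:\,Q_i=Q}\zeta_i,\qquad\xi=\frac Nn\sum_Q\Delta_Q\phi_Q,\qquad\hat\delta=\frac Nn\max_Q|\Delta_Q|,\qquad\delta=\sqrt{\frac Nn}\,\log n.$$

The function $\xi$ records the sampling noise at scale $h$. It satisfies $P^\circ\xi=0$, $\|\xi\|_\infty\le\hat\delta$ and $\mathrm{Lip}(\xi)\le C\hat\delta/h$. By Bernstein's inequality, $\hat\delta\le\delta$ outside an event of negligible probability. Every quantity that multiplies $\hat\delta\le N$ below is polynomially bounded, so in expectations we may replace $\hat\delta$ by $\delta$ at negligible cost.

**Proposition 4.3 (No cancellation).** Let $U\subset[t_\flat,1]$ be a union of slabs whose budgets are at least $\Lambda_0D$. If $v:=t_\flat^{-d/2}\le n/\log^{d+2}n$, then every ERM satisfies

$$\mathbb E\,P^\circ[\xi\,(q_U-1)]\ge-C\sqrt\delta\,\frac vn.$$

When $v$ is close to $N$, the natural size of the left side is $N/n$. The proposition says that it can be negative only by the much smaller amount $\sqrt\delta N/n$. No convexity of the class is needed. The proofs for this section are in Appendix C.

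## 5 Distribution Estimation in $\mathsf W_1$ Distance

Let $\Lambda$ be a sufficiently large fixed power of $\log n$.

**Theorem 5.1 (Overfitting on the flat torus).** Take any design of size $S\ge\Lambda D$, any ERM and either sampler.

(i) If the grid is dyadic and $S\le n/\Lambda$, then $\mathbb E\,\mathsf W_1(P^\circ,\widehat P)\gtrsim_{\log}S^{1/2-1/d}n^{-1/2}$.

(ii) If $S\ge\Lambda n$, then $\mathsf W_1(P^\circ,\widehat P)\ge cn^{-1/d}$ for every sample from the torus.

**Theorem 5.2 (Main result).** Use the dyadic grid, and put

$$\mathfrak R(S)=(1\wedge D/S)^{k/d}+S^{-(\beta+1)/d}+(S\wedge n)^{1/2-1/d}n^{-1/2}.$$

(i) For every design of size $S\notin(n/\Lambda,\,n\Lambda)$, every ERM and either sampler,

$$\sup_{P_0\in\mathcal P_D}\mathbb E\,\mathsf W_1(P_0,\widehat P)\gtrsim_{\log}\mathfrak R(S).$$

(ii) Let $S_j=S$ for all $j$, with $S$ arbitrary, and let $t_0\le1/(nD)$. For every ERM, the guarded sampler satisfies

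$$\sup_{P_0\in\mathcal P_D}\mathbb E\,\mathsf W_1(P_0,\widehat P)\lesssim_{\log}\mathfrak R(S).$$

**Corollary 5.3 (Critical ambient dimension).** The smallest worst-case risk among the estimators in Theorem 5.2(i) is given by (1), up to logarithmic factors.

When $k=\beta+1$ we have $D_\star=1$. The best risk is then $D^{(1-2/d)(\beta+1)/(d+2\beta)}\,\mathfrak r_n$ until it reaches $n^{-1/d}$, so a polynomial prefactor is present from the start.

**Corollary 5.4 (Arbitrary grids).** For every design, of any size and on any grid, and for every ERM, the plain sampler satisfies

$$\sup_{P_0\in\mathcal P_D}\mathbb E\,\mathsf W_1(P_0,\widehat P)\gtrsim_{\log}\min\{(D/n)^{k/d},\ n^{-1/d}\}.$$

The hard manifolds are embeddings of one fixed torus with bounded $C^k$ norm, bounded inverse Lipschitz constant and reach bounded below. For $k\ge q_{\rm geom}+6$, in the notation of [FSLN26], they meet that paper's finite-order embedding criterion with bounds independent of $D$ and $n$. The loss is therefore not caused by a growing geometry envelope. The proofs are in Appendix D.

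## 6 Conclusion

For slabwise ERM over ambient ReLU networks, the dimension $D$ costs nothing up to $D_\star$, then costs an explicit power, and finally removes all benefit of smoothness.

Several cases remain open. We do not prove the variance term of the lower bound for $n/\Lambda<S<n\Lambda$, although Proposition 3.2 and Corollary 5.4 hold there. We do not know whether the plain sampler attains the upper bound, or whether Corollary 5.4 is sharp for a shared network. Our statements concern polylogarithmic depth and budgets fixed in advance that satisfy (4). They do not cover depth polynomial in $D$, which [FSLN26] permits, or data-driven regularization.

## Appendix A. More Discussion of Related Work

**Limits of ERM.** Suboptimality of ERM over large classes goes back to [BM93]. Feldman [Fel16] showed that ERM can depend on the dimension in a convex problem whose minimax risk does not. Kur and Rakhlin [KR21] bound from below the error of least squares over convex classes, even for simple targets. For diffusion models, [GM26] computes learning curves for random features, and [FDDS26] shows that the empirical and population score errors cannot both be small without many samples.

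**Borrowed ideas.** Slabwise training comes from [OAS23]. The guard is a variant of the consistency check along the trajectory in [ADR24]. The first inequality of Lemma 4.1(i) is the evidence lower bound of [SDME21]. The first bound of Proposition 4.2 follows the classical Hellinger analysis of maximum likelihood [WS95]. Proposition 4.3 is an analogue, for samples and for one band of frequencies, of the fact that projection methods have nonnegative degrees of freedom (see [JFH15]). Digit extraction by ReLU networks [BHLM19] and the counting method behind Proposition 3.2 are standard.

## Appendix B. Score Approximation

### B.1 Networks for measures on polynomial patches

Let $I$ be a slab of a dyadic grid, with left end $\underline t\ge t_0/2$, and put $\sigma=\sigma_{\underline t}$. Take at most $K$ maps $z_i:[0,1]^d\to B(o,K)$ with bi-Lipschitz constant at most $C$. Cut each of their domains into dyadic cells $Q$ of side $\varrho\in[n^{-C},\sigma]$.

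A *patch measure* is a probability measure $\nu=\sum_Q(\pi_Q)_\#\nu_Q$, where $\nu_Q$ is a finite measure on $Q$ and $\pi_Q$ is a polynomial map with these properties:

- its degree is at most $\log^2n$ and its coefficients are bounded;
- its values lie in an affine subspace of bounded dimension;
- on $Q$, it is within $C\varrho$ of the corresponding $z_i$.

We say that $\nu$ has *access cost* $G$ if a Boolean circuit of size $\lesssim_{\log}G$ and polylogarithmic depth computes, from the address of $Q$, the coefficients of $\pi_Q$ and the moments of $\nu_Q$. This is required for any prescribed polylogarithmic order and number of digits. A table with $G$ nonzero entries has such a circuit: compare the address with every stored address in parallel.

**Lemma B.1.** Let $\mu$ be a law on $[0,1]^D$ such that $\nu(B(y,C\sigma))\ge n^{-C}$ for all $y\in\operatorname{supp}\mu$. Then some $s\in\mathcal F(S)$, with $S\lesssim_{\log}D\varrho^{-d}$, satisfies

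$$\mathcal L_I^\mu(s)\le3\,\mathrm{KL}(\mu_{\underline t}\|\nu_{\underline t})+n^{-7}.$$

If $\varrho\ge\sigma/2$ and $\nu$ has access cost $G$, then $S\lesssim_{\log}D+G$ suffices.

*Proof.* We build a circuit that computes $s_\nu$ on typical inputs, and then simulate it by a network.

*Step 1: control the Gaussian exponent.* Fix $t\in I$ and $y\in\operatorname{supp}\mu$. Write $x=m_t(y+\varsigma Z)$ with $\varsigma=\sigma_t/m_t\ge\sigma$, and set

$$\Theta(y')=\|x/m_t-y'\|^2-\|x/m_t-y\|^2=\|y'-y\|^2-2\varsigma\langle Z,y'-y\rangle.$$

Differences of values of $\Theta$ can be computed from $(x,t)$. There are polynomially many patches, each in a subspace of bounded dimension. So, outside an event of negligible probability, $\|x\|_\infty\le\log n$ and $|\langle Z,y'-y\rangle|\le\|y'-y\|\log n$ for all $y'$ on all patches. On this event,

$$\tfrac12\|y'-y\|^2-2\varsigma^2\log^2n\le\Theta(y')\le\tfrac32\|y'-y\|^2+2\varsigma^2\log^2n.\tag{5}$$

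*Step 2: find the relevant cells.* Put $R=\log^2n$, and let $y_Q$ be the image under $\pi_Q$ of a corner of $Q$. We seek a list that contains every cell with $\|y_Q-y\|\le R\sigma$. For the first size bound, list all cells. Do the same if $\underline t\ge1$ and $\varrho\ge\sigma/2$, since there are then boundedly many cells.

In the remaining case $\varsigma\le C\sigma\le2C\varrho$, and we search the dyadic trees from their roots. Give each coarser cell the point $y_Q$ of a fixed descendant. At each level, among the children of the surviving cells, keep the $C'R^d$ with the smallest values of $\Theta(y_Q)$.

We claim that every cell of side $\varrho'$ with $\|y_Q-y\|\le2R\varrho'$ survives. The point of its parent is within $2R\varrho'+C\varrho'\le4R\varrho'$ of $y$, so the parent survived by induction. By (5), any competitor with no larger value of $\Theta$ is within $4R\varrho'$ of $y$. The bi-Lipschitz property allows at most $C'R^d$ such cells. This proves the claim and produces the list.

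Let $y_\star$ minimize $\Theta(y_Q)$ over the list. Some $y_Q$ is within $C\sigma$ of $y$. Hence $\|y_\star-y\|\le C\sigma\log n$, by (5) if $\underline t<1$ and by boundedness otherwise. Retain the listed cells with $\|y_Q-y_\star\|\le2R\sigma$. Every retained patch lies within $4R\sigma$ of $y$, and every other patch lies at distance at least $R\sigma/2$. If $\underline t\ge1$, all cells are retained. These inequalities have enough slack to absorb rounding errors.

*Step 3: evaluate the score.* We have

$$s_\nu(x,t)=\frac1{\sigma_t^2}\Big(m_t\frac{\int y'w(y')\,d\nu}{\int w\,d\nu}-x\Big),\qquad w=\exp\Big(-\frac{\Theta-\Theta(y_\star)}{2\varsigma^2}\Big).$$

By (5), the denominator is at least $e^{-C\log^2n}$, and $w\le e^{-cR^2}$ on discarded patches. On retained patches $|\log w|\le CR^2$, so a Taylor polynomial of degree $O(R^2)$ approximates the exponential to within $e^{-R^2}$. Discarding patches and expanding the exponential therefore cause negligible error.

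After this expansion, each integral over a cell is a linear combination of moments of $\nu_Q$. Computing it takes $\lesssim_{\log}D$ arithmetic operations, arranged in polylogarithmic depth. All intermediate numbers, and the reciprocal of the denominator, are at most $\exp(\log^Cn)$. Polylogarithmically many digits thus suffice, and each operation has a circuit of polylogarithmic size. The same is true of computing $m_t$ and $\sigma_t^2$.

With the full list, the data of each cell are wired into the circuit, whose size is $\lesssim_{\log}D\varrho^{-d}$. With the tree search, only polylogarithmically many cells are accessed, and the size is $\lesssim_{\log}D+G$.

*Step 4: pass to a ReLU network.* The gates $1-u$ and $\mathrm{ReLU}(u+v-1)$ are exact on bits. Arranging the circuit in $L$ layers multiplies its size by at most $CL$.

Two ReLUs with slope $1/\eta$ compute a threshold exactly outside an interval of length $\eta$, and this slope is obtained from $\log_2(1/\eta)$ doubling layers. Repeated thresholding and doubling extracts $p$ digits of a number in $[0,1]$, outside a set of measure $O(p\eta)$. Take $\eta=2^{-\lceil\log^2n\rceil}$. Each coordinate of $X_t$ has density at most $1/\sigma_t$, so extraction fails on a negligible set of pairs $(x,t)$. The output is reassembled linearly from its digits. The clipped output and $s_\mu(X_t,t)$ have polynomially bounded fourth moments, so all exceptional sets contribute negligibly to $\mathcal L_I^\mu$.

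Elsewhere, since clipping is 1-Lipschitz, the error is at most $\|s_\nu-s_\mu\|+\|\mathrm{clip}(s_\mu)-s_\mu\|$ plus a negligible term. Tweedie's formula $\sigma_ts_\mu(X_t,t)=-\mathbb E[Z\mid X_t]$ and Jensen's inequality give

$$\mu_t\|\mathrm{clip}(s_\mu)-s_\mu\|^2\le CD\sigma_t^{-2}e^{-\gamma^2/2}\le C\sigma_t^{-2}n^{-8}.$$

Finally, integrate de Bruijn's identity $\frac d{dt}\mathrm{KL}(\mu_t\|\nu_t)=-\mu_t\|s_\nu-s_\mu\|^2$ over $I$. ∎

### B.2 Proof of Proposition 3.1

Suppose $\nu$ is obtained from a law $\mu'$ by moving each point, possibly at random, a distance at most $\epsilon$. The chain rule and convexity of relative entropy give

$$\mathrm{KL}(\mu_t\|\nu_t)\le\mathrm{KL}(\mu\|\mu')+\epsilon^2/(2\sigma_t^2).\tag{6}$$

*Part (i).* Cover $I$ by $O(\log n)$ slabs of a dyadic grid. It suffices to treat one of them, because the circuits can be run in parallel and selected by the digits of $t$.

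Let the $z_i$ be the restrictions of $\tau$ to the $2^d$ subcubes of side $1/2$, rescaled to $[0,1]^d$. Take $\varrho\in(\sigma/2,\sigma]$. Let $\pi_Q$ be the Taylor polynomial of $z_i$ at the origin of degree $\lfloor\log^2n\rfloor$. Its error is negligible, and only its first $2d$ coordinates vary. Let $\nu_Q$ be the restriction to $Q$ of the pullback of $\mu$.

For $P^\circ$ the moments are given by a formula, so the access cost is $D$. For an empirical measure at most $C(\sigma^{-d}\wedge n)$ cells carry mass, so the access cost is $D+(\sigma^{-d}\wedge n)$. Apply Lemma B.1, and (6) with $\mu'=\mu$.

*Part (ii).* Let $h_g$ be the largest power of $2$ not exceeding $\varepsilon^{1/k}$, and let $\varrho$ be the largest power of $2$ not exceeding $\sigma\wedge h_g$. Let $\pi_Q$ be the Taylor polynomial of $z_i$ of degree $k-1$ on the cell of side $h_g$ that contains $Q$. Its error is at most $Ch_g^k\le C(\varepsilon\wedge\varrho)$. These polynomials have $CDh_g^{-d}\le CS/\Lambda_0$ coefficients in total. There are three cases.

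- If $\sigma\ge h_g$, take $\nu_Q=a_i\,du$ and use the first size bound of Lemma B.1.
- If $h_0\le\sigma<h_g$, take the same $\nu_Q$ and store its moments in a table with $C\sigma^{-d}\le CS/\Lambda_0$ rows. Use the second size bound.
- If $\sigma<h_0\wedge h_g$, use dyadic cells with side in $[h_0,2h_0)$. Add $Ch_0^\beta$ to the piecewise Taylor polynomial of $a_i$ on these cells, obtaining $\tilde a_i$ with $a_i\le\tilde a_i\le a_i+2Ch_0^\beta$. Let $\mu'$ be the normalization of $\sum_i(z_i)_\#(\tilde a_i\,du)$, and define $\nu_Q$ accordingly. Its moments can be computed from $CS/\Lambda_0$ stored coefficients. Use the second size bound.

In the last case, the lower bounds on $p_0$ and on the Jacobians give $d\mu'/dP_0\ge c$ and $|d\mu'/dP_0-1|\le Ch_0^\beta$. Hence $\mathrm{KL}(P_0\|\mu')\le\chi^2(P_0\|\mu')\le Ch_0^{2\beta}$. In all cases $\nu(B(y,C\sigma))\ge c\sigma^d$ for $y\in\mathcal M$. Lemma B.1 and (6) give the stated error, with at most $S$ weights when $\Lambda_0$ is large enough. ∎

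### B.3 Proof of Proposition 3.2

*Step 1: count the generated laws.* Suppose two scores differ by at most $\eta\le1$ in each coordinate. By Girsanov's theorem and Pinsker's inequality, their path laws differ by at most $\eta\sqrt{DT}$ in total variation. The outputs have polynomially bounded second moments. On a fixed path, the two guarded outputs differ by at most $C2^J\sqrt D\eta$, because projection onto a ball is 1-Lipschitz in the point and 2-Lipschitz in the center. Thus the output laws are within $n^C\sqrt\eta$ in $\mathsf W_1$.

By (3), for any fixed $A$, the generated laws have an $n^{-A}$-net with at most $e^{\mathsf E}$ elements, where $1\le\mathsf E\lesssim_{\log}S$.

Suppose that $m\ge16\mathsf E$ and that laws $P_\omega$, indexed by $\omega\in\{\pm1\}^m$, satisfy

$$\mathsf W_1(P_\omega,P_{\omega'})\ge\epsilon\,d_H(\omega,\omega')/m,$$

where $d_H$ is the Hamming distance. The Varshamov–Gilbert lemma gives at least $2^{m/8}>e^{\mathsf E}$ sign vectors at mutual distance at least $m/8$. One of the corresponding laws is then at distance at least $\epsilon/16-n^{-A}$ from every generated law. In both families below $\epsilon\ge n^{-C}$, so the term $n^{-A}$ can be ignored.

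*Step 2: perturb the manifold.* Put $D'=D-2d\ge cD$, and let $1/h$ be the least positive integer with $m:=D'h^{-d}\ge16\mathsf E$. For $\omega=(\omega_Q)$ with $\omega_Q\in\{\pm1\}^{D'}$, set

$$z_\omega(u)=\tau(u)+\frac{h^k}{4\sqrt{D'}}\sum_Q\phi_Q(u)\,(0_{2d},\omega_Q),\qquad P_\omega=(z_\omega)_\#du.$$

The derivatives of $z_\omega$ of orders $1,\dots,k$ are bounded, and $\|z_\omega(u)-z_{\omega'}(v)\|\ge\|\tau(u)-\tau(v)\|$ for all $\omega,\omega'$. By Taylor's formula, the image $\mathcal M$ of $z_\omega$ satisfies $\mathrm{dist}(y'-y,T_y\mathcal M)\le C\|y'-y\|^2$ for all $y,y'\in\mathcal M$. Its reach is therefore at least $1/(2C)$ [Fed59, Theorem 4.18]. A fixed partition of unity on the torus now shows that $P_\omega\in\mathcal P_D$.

For all $u$ and $v$,

$$\|z_\omega(u)-z_{\omega'}(u)\|\le\|z_\omega(u)-z_{\omega'}(v)\|+C\|\tau(u)-\tau(v)\|\le C'\|z_\omega(u)-z_{\omega'}(v)\|.$$

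Testing against the distance to the support of $P_{\omega'}$ gives

$$\mathsf W_1(P_\omega,P_{\omega'})\ge c\int\|z_\omega-z_{\omega'}\|\,du\ge\frac{c'h^k}N\sum_Q\sqrt{\frac{d_H(\omega_Q,\omega_Q')}{D'}}\ge c'h^k\,\frac{d_H(\omega,\omega')}m.$$

Here $h^k\gtrsim_{\log}(1\wedge D/S)^{k/d}$.

*Step 3: perturb the density.* Let $1/h$ be the least integer with $m:=h^{-d}\ge16\mathsf E$, and take

$$P_\omega=\Big(1+\tfrac12h^\beta\sum_Q\omega_Q\phi_Q\Big)P^\circ\in\mathcal P_D.$$

The test function $\sum_Q(\omega_Q-\omega'_Q)\phi_Q$ is $C/h$-Lipschitz. It gives the separation with $\epsilon=ch^{\beta+1}\gtrsim_{\log}S^{-(\beta+1)/d}$. Use the family with the larger separation. ∎

## Appendix C. Score Estimation

### C.1 Proof of Lemma 4.1

Put $r=s-s^*$ on $U$. All drifts have linear growth, so Girsanov's theorem gives

$$\frac{d\mathbb Q_U}{d\mathbb P}=e^{M-\langle M\rangle/2},\qquad M=\sqrt2\int_Ur\cdot dB,\qquad\langle M\rangle=2\int_U\|r\|^2dt.$$

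Here $B$ drives the reverse process under $\mathbb P$.

*Part (i).* Given $X_0=y$, the reverse process has score $s_y$. Hence

$$\mathbb E\big[M-\tfrac12\langle M\rangle\,\big|\,X_0=y\big]=\int_U\mathbb E\big[2r\cdot(s_y-s^*)-\|r\|^2\,\big|\,X_0=y\big]dt=-g_U(y).\tag{7}$$

Apply the conditional Jensen inequality to the likelihood ratio and to its square root.

*Part (ii).* The weighted arithmetic–geometric mean inequality gives

$$e^{M/2-\langle M\rangle/4}\le\tfrac23\,e^{\frac34M-\frac9{32}\langle M\rangle}+\tfrac13\,e^{-\frac3{16}\langle M\rangle}.$$

The first exponential on the right has mean at most one. Thus $H_U^2\ge\frac13\mathbb E[1-e^{-3\langle M\rangle/16}]$. The claim follows because $\frac13(1-e^{-3/8})>\frac1{10}$.

*Part (iii).* Let $\chi$ denote truncation to $[-1,1]$. For every real $g$,

$$|e^{-g}-1+\chi(g)|+\chi(g)^2\le C(1-e^{-g/2})^2.$$

By (i), $\|q_U-e^{-g_U}\|_{L^1(P_0)}=1-P_0e^{-g_U}$, and therefore

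$$2\mathcal H_U=P_0(1-e^{-g_U/2})^2+\|q_U-e^{-g_U}\|_{L^1(P_0)}.$$

It follows that $\|q_U-1+\chi(g_U)\|_{L^1(P_0)}+P_0\chi(g_U)^2\le C\mathcal H_U$, and likewise for each $U_i$. To finish, use $g_U=\sum_ig_{U_i}$ and

$$\Big|\chi\Big(\sum_ig_i\Big)-\sum_i\chi(g_i)\Big|\le36\sum_i\chi(g_i)^2.$$

This holds because the left side is at most $4$, and vanishes if all $|g_i|\le1/3$. ∎

### C.2 Proof of Proposition 4.2

The function $g_U$ minimizes $P_ng$, to within $n^{-5}$, over the excess losses of the product of the slab classes. Hence $\mathbb E\,P_ng_U\le\mathcal A_U+n^{-5}$.

*Step 1: the entropy bound.* On clipped scores, the map $s\mapsto g$ is Lipschitz in sup norm with a polynomial constant. By (3), the excess losses have a $1/n$-net $\mathcal G$, contained in the class, with $\log|\mathcal G|\lesssim_{\log}S$.

Write $\mathcal H(g)=1-P_0e^{-g/2}$. For fixed $g$ we have $\mathbb E\,e^{-nP_ng/2}=(1-\mathcal H(g))^n\le e^{-n\mathcal H(g)}$. Summing over $\mathcal G$ and applying Jensen's inequality gives

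$$\mathbb E\max_{g\in\mathcal G}\big\{\mathcal H(g)-\tfrac12P_ng\big\}\le\frac{\log|\mathcal G|}n.$$

By Lemma 4.1(i), $P_0e^{-g/2}\le1$ throughout the class. So replacing $g_U$ by its neighbor in $\mathcal G$ changes both terms by $O(1/n)$. This proves the first bound.

*Step 2: the bound without entropy.* Let $U=[t,T]$, and restrict all path laws to these times. This does not change $H_U$, since the likelihood ratio depends only on that part of the path. Let $\mathbb P_n$ be the forward path law started from $P_n$. Write $\hat p_t$ and $p_t$ for the densities of $X_t$ under $\mathbb P_n$ and $\mathbb P$. The Markov property and (7) give

$$\mathrm{KL}(\mathbb P_n\|\mathbb P)=\mathrm{KL}(\hat p_t\|p_t),\qquad\mathrm{KL}(\mathbb P_n\|\mathbb Q_U)=\mathrm{KL}(\hat p_t\|p_t)+P_ng_U.$$

By the triangle inequality and (2), $H_U^2\le2\chi^2(\hat p_t\|p_t)+P_ng_U$. Independence of the sample gives

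$$\mathbb E\,\chi^2(\hat p_t\|p_t)\le\frac1n\,\mathbb E\,\frac{p_t(X_t\mid X_0)}{p_t(X_t)}.$$

Condition on $X_0=y$, and put $\theta=m_t(y'-y)/\sigma_t$. Restricting the integral to $y'\in B(y,\sigma_t)$ and using Jensen's inequality,

$$\frac{p_t(X_t)}{p_t(X_t\mid y)}=\int e^{\langle Z,\theta\rangle-\|\theta\|^2/2}\,dP_0(y')\ge c\sigma_t^d\,e^{\langle Z,\bar\theta\rangle-1/2},$$

where $\bar\theta$ is a deterministic vector of norm at most one. The reciprocal has mean at most $C\sigma_t^{-d}$. ∎

### C.3 Proof of Proposition 4.3

*Step 1: expand the loss.* Work in the Hilbert space $L^2(p_t(x)\,dx\,dt;\mathbb R^D)$ over $t\in U$, with norm $\|\cdot\|_U$. Put $r=\hat s-s^*$, $w_t(y\mid x)=p_t(x\mid y)/p_t(x)$, and

$$A(y)=\int_U\mathbb E\big[\|r(X_t,t)\|^2\,\big|\,X_0=y\big]dt,\qquad\Psi_y(x,t)=w_t(y\mid x)\,(s_y-s^*)(x,t).$$

Then

$$g_U(y)=A(y)-2\langle r,\Psi_y\rangle_U,\qquad P^\circ A=\|r\|_U^2,\qquad P^\circ\Psi=0.\tag{8}$$

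Let $x'$ denote the first $2d$ coordinates of $x$. On the torus, $w_t(\cdot\mid x)$ is a product of $d$ von Mises densities with concentrations at most $C(1+\|x'\|)/\sigma_t^2$. A von Mises density of concentration $\kappa$ is at most $C\sqrt{1+\kappa}$, so

$$w_t(y\mid x)\le C\sigma_t^{-d}(1+\|x'\|)^{d/2}.\tag{9}$$

The vector $(s_{X_0}-s^*)(X_t,t)=(\mathbb E[Z\mid X_t]-Z)/\sigma_t$ vanishes outside the first $2d$ coordinates. Its $L^4$ norm is therefore at most $C/\sigma_t$. By (9) and Cauchy–Schwarz,

$$P^\circ\|\Psi\|_U^2=\int_U\mathbb E\big[w_t(X_0\mid X_t)\|s_{X_0}-s^*\|^2\big]dt\le C\int_{t_\flat}^1t^{-d/2-1}dt\le Cv.\tag{10}$$

*Step 2: bound the score error.* Fix $(x,t)$ with $\|x'\|\le\log n$. By (9), $\hat p_t(x)/p_t(x)$ is an average of $n$ independent variables with mean one and values in $[0,Cv\log^{d/2}n]$. By Chernoff's bound, it is at least $1/2$ except with negligible probability. The set $\{\|x'\|>\log n\}$ has negligible mass under $p_t$, and $\|r(x,t)\|\le n^C(1+\|x\|)$ for every network. Since $P_nA=\int_U\int\|r\|^2\hat p_t$, Fubini's theorem gives

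$$\mathbb E\|r\|_U^2\le2\,\mathbb E\,P_nA+n^{-5}.$$

Proposition 3.1(i) gives $\mathbb E\,P_ng_U\le2n^{-5}$, and (10) gives $\mathbb E\|P_n\Psi\|_U^2\le Cv/n$. By (8),

$$\mathbb E\,P_nA\le2n^{-5}+C\sqrt{v/n}\,\big(\mathbb E\|r\|_U^2\big)^{1/2}.$$

Combining the last two displays yields

$$\mathbb E\|r\|_U^2\le Cv/n.\tag{11}$$

*Step 3: reverse the sampling noise.* The labels $(Q_i,\zeta_i)$ are independent and uniformly distributed. Given the labels, the points are independent, and $x^{(i)}$ has law $\mu_{Q_i,\zeta_i}$, where

$$\mu_{Q,\zeta}=N(\mathbf 1_Q+\zeta\phi_Q)P^\circ.$$

In each cell $Q$, choose uniformly $|\Delta_Q|$ of the indices that carry the majority sign. Let $F$ be the set of all chosen indices. For $i\in F$, reverse the sign and redraw the point independently from $\mu_{Q_i,-\zeta_i}$. Let $P_n'$ be the new empirical measure.

In each cell this operation exchanges the numbers of plus and minus signs. By symmetry, it maps the uniform law on sign patterns with given counts to the uniform law on patterns with the exchanged counts. These two sets of patterns have the same size. So the new labels have the same law as the old ones. Given the new labels, the new points are independent with the corresponding laws. Thus **the new sample is again i.i.d. from $P^\circ$**.

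The function $g_U$, trained on the old sample, is a competitor for the new sample. Therefore

$$\mathbb E\,P_n'g_U\ge\mathbb E\inf_gP_n'g=\mathbb E\inf_gP_ng\ge\mathbb E\,P_ng_U-n^{-5}.$$

Write $\mu_i=\mu_{Q_i,\zeta_i}$. A redrawn point has law $\mu_i-2N\zeta_i\phi_{Q_i}P^\circ$, and $\frac Nn\sum_{i\in F}\zeta_i\phi_{Q_i}=\xi$. Averaging over the redrawn points turns the last inequality into

$$2\,\mathbb E\,P^\circ[\xi g_U]\le n^{-5}+\mathbb E\,\frac1n\sum_{i\in F}\big(\mu_ig_U-g_U(x^{(i)})\big).\tag{12}$$

*Step 4: bound the remainder.* As measures, $\frac1n\sum_{i\in F}\mu_i\le2\hat\delta P^\circ$. By (8) and $A\ge0$, the average on the right of (12) is at most

$$2\hat\delta\|r\|_U^2+2\|r\|_U\|\Xi\|_U,\qquad\Xi=\frac1n\sum_{i\in F}\big(\Psi_{x^{(i)}}-\mu_i\Psi\big).$$

Given the labels and $F$, the terms of $\Xi$ are independent and centered. So (10) gives $\mathbb E\|\Xi\|_U^2\le C\delta v/n$. Together with (11) and $\delta\le1$, this shows that $\mathbb E\,P^\circ[\xi g_U]\le C\sqrt\delta\,v/n$.

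By Lemma 4.1(i), the function $q_U-1+g_U$ is nonnegative. Its integral is $\|r\|_U^2$. Hence

$$P^\circ[\xi(q_U-1)]\ge-P^\circ[\xi g_U]-\hat\delta\|r\|_U^2.$$

Take expectations and use (11) once more. ∎

## Appendix D. $\mathsf W_1$ Distribution Estimation

Write $\mathbb Q$, $q$ and $\mathcal H$ for the objects associated with $U=[t_0,T]$, and put $H_j=H_{[t_{j-1},T]}$. This is the Hellinger distance between the restrictions of $\mathbb P$ and $\mathbb Q$ to times $t\ge t_{j-1}$. In particular, $H_j^2\le\mathcal H$.

### D.1 The guard and early stopping

**Lemma D.1.** For $1\le j\le J$, the event $\mathcal B_j=\{\|V_j-X_0\|>\sqrt{t_j}\log n\}$ satisfies $\mathbb P(\mathcal B_j)\le10H_j^2+n^{-5}$. Moreover,

$$\mathbb P(\hat y_0\ne X_{t_0})\le CH_1^2\log n+n^{-4}.$$

Both claims remain true if $P_0$ is replaced by any law on $\mathcal M$.

*Proof.* Fix $t\le1$, and put $\varsigma=\sigma_t/m_t$. Take a $\varsigma$-net of $\mathcal M$ of polynomial size, and let $\tilde y$ be its closest point to $X_t/m_t$. Let $G$ be the maximum of $|\langle Z,e\rangle|$ over the unit vectors $e$ pointing from $X_0$ to net points. Comparing $\tilde y$ with the net point closest to $X_0$ gives

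$$\|\tilde y-X_0\|^2-2\varsigma G\|\tilde y-X_0\|\le\varsigma^2(1+2G).$$

Thus $\|\tilde y-X_0\|\le\varsigma(1+2G)$. Since $\tilde y$ is a function of $X_t$, for $p\ge1$ we get

$$\big\|\mathbb E[X_0\mid X_t]-X_0\big\|_{L^p}\le2\|\tilde y-X_0\|_{L^p}\le C\sqrt{t\,(p+\log n)}.$$

Let $V_j^*$ be the average of $\mathbb E[X_0\mid X_t]$ over $I_j$. By Minkowski's inequality and Markov's inequality with $p=c\log^2n$, we have $\|V_j^*-X_0\|\le\frac12\sqrt{t_j}\log n$ except with negligible probability. By Tweedie's formula and Cauchy–Schwarz,

$$\|V_j-V_j^*\|^2\le Ct_j\int_{I_j}\|(\hat s-s^*)(X_t,t)\|^2dt.$$

Lemma 4.1(ii) now proves the first claim.

If no $\mathcal B_j$ occurs, downward induction gives $\hat y_j=V_j$ for all $j\ge1$. Also $\|X_{t_0}-X_0\|\le C\sqrt{Dt_0}\log n$ except with negligible probability, and then $\hat y_0=X_{t_0}$. ∎

We also need the following fact. Let $\mu$ be any law on the torus. Then

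$$\mathrm{TV}(\widehat P,\mu_{t_0})\le\tfrac1{10}\quad\Longrightarrow\quad\mathsf W_1(P^\circ,\widehat P)\ge c\sqrt{t_0}.\tag{13}$$

Indeed, the 1-Lipschitz function $\sigma_{t_0}\wedge|x_D-\frac12|$ vanishes on the torus and has mean at least $\sigma_{t_0}/2$ under $\mu_{t_0}$.

### D.2 Proof of Theorem 5.1(i)

*Step 1: choose the scales.* Let $t_*$ be the smallest power of $2$ with $\sigma_{t_*}^{-d}\le S/(2\Lambda_0)$. Let $1/h=\lfloor c_1t_*^{-1/2}\rfloor$ for a small constant $c_1$. Then $N\asymp t_*^{-d/2}\asymp S/\Lambda_0$, so it suffices to prove

$$\mathbb E\,\mathsf W_1(P^\circ,\widehat P)\gtrsim_{\log}h\sqrt{N/n}.$$

By (4), all budgets are at least $\Lambda_0D$. Propositions 3.1(i) and 4.2 give a power $\Lambda_1$ of $\log n$, independent of $\Lambda$, such that

$$\mathbb E\,\mathcal H_U\le\Lambda_1N/n\quad\text{for every union of slabs }U.\tag{14}$$

Let $\lambda$ be a power of $2$ comparable to $\sqrt{\Lambda_1}\log^2n$, and put $t_\flat=t_*/\lambda^2$. Since $N\le Cn/\Lambda$, we can fix $\Lambda$ so large that

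$$\sqrt\delta\,\lambda^d=o(1),\qquad\delta\Lambda_1\log n=o(1),\qquad t_\flat^{-d/2}\le n/\log^{d+2}n.\tag{15}$$

By (2), (14) and Lemma D.1, $\widehat P$ is within $1/10$ of $P^\circ_{t_0}$ in total variation with probability at least $1/2$. If $\sqrt{t_0}\ge h\sqrt{N/n}/\log^3n$, then (13) finishes the proof. We therefore assume

$$\sqrt{t_0}<h\sqrt{N/n}\,/\log^3n.\tag{16}$$

Then $t_0<t_\flat$. Split time into $U_1=[t_*,T]$, $U_2=[t_\flat,t_*]$ and $U_3=[t_0,t_\flat]$.

We will use the following bound twice. Let $f$ be a Lipschitz map from the torus to a Euclidean space, and let $t\le1$. Comparing two independent draws from the law of $X_0$ given $X_t$ yields

$$\mathbb E\|f(X_0)-\mathbb E[f(X_0)\mid X_t]\|^2\le\mathrm{Lip}(f)^2\,\mathbb E\|X_0-\mathbb E[X_0\mid X_t]\|^2\le C\,\mathrm{Lip}(f)^2\,t.\tag{17}$$

The last step holds because only $2d$ coordinates of $X_0$ are random.

*Step 2: the high-noise slabs copy the sampling noise.* By (4) and Proposition 3.1(i), each class on $U_1$ approximates the empirical score to within $n^{-6}$. Every ERM thus has $\mathcal L^{P_n}_{U_1}(\hat s)\le n^{-5}$. By Girsanov and Pinsker, the law of $X_{t_*}$ under $\mathbb Q_{U_1}$ is within $n^{-2}$ of $(P_n)_{t_*}$ in total variation.

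Define $\mathsf Tf(y)=\mathbb E\big[\mathbb E[f(X_0)\mid X_{t_*}]\,\big|\,X_0=y\big]$, with expectations under $\mathbb P$. Then

$$P^\circ[\xi(q_{U_1}-1)]=P_n\mathsf T\xi+O(\hat\delta n^{-2}),\qquad P_n\mathsf T\xi=\frac N{n^2}\sum_{i,i'}\zeta_i\,\mathsf T\phi_{Q_i}(x^{(i')}).$$

The terms with $i\ne i'$ have mean zero, since $\mathbb E[\zeta_i\mid Q_i]=0$. The diagonal terms give

$$\mathbb E\,P_n\mathsf T\xi=\frac Nn\sum_QP^\circ[\phi_Q\mathsf T\phi_Q]=\frac Nn\,\mathbb E\big\|\mathbb E[\Phi(X_0)\mid X_{t_*}]\big\|^2,\qquad\Phi=(\phi_Q)_Q.$$

The map $\Phi$ is $C/h$-Lipschitz, and $P^\circ\|\Phi\|^2=c_\phi$. By (17), the last expectation is at least $c_\phi-Ct_*/h^2\ge c_\phi-Cc_1^2$. For small $c_1$ we conclude that

$$\mathbb E\,P^\circ[\xi(q_{U_1}-1)]\ge\frac{c_\phi}2\,\frac Nn.\tag{18}$$

*Step 3: the intermediate slabs do not cancel it.* Apply Proposition 4.3 with $v\le C\lambda^dN$. By (15),

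$$\mathbb E\,P^\circ[\xi(q_{U_2}-1)]\ge-C\sqrt\delta\,\lambda^d\frac Nn=-o(N/n).\tag{19}$$

*Step 4: the low-noise slabs do not affect it.* Put $Y=\xi(X_0)-\mathbb E_{\mathbb P}[\xi(X_0)\mid X_{t_\flat}]$ and $w=\sqrt{d\mathbb Q_{U_3}/d\mathbb P}$. The variable $X_{t_\flat}$ has the same law under $\mathbb P$ and $\mathbb Q_{U_3}$. Therefore

$$P^\circ[\xi(q_{U_3}-1)]=\mathbb E_{\mathbb P}[Y(w^2-1)]=2\,\mathbb E_{\mathbb P}[Y(w-1)]+\mathbb E_{\mathbb P}[Y(w-1)^2].$$

We have $|Y|\le2\hat\delta$ and $\mathbb E_{\mathbb P}(w-1)^2\le2\mathcal H_{U_3}$. By (17), $\|Y\|_{L^2(\mathbb P)}\le C\hat\delta/\lambda$. Using (14) and (15),

$$\mathbb E\,\big|P^\circ[\xi(q_{U_3}-1)]\big|\le C\frac\delta\lambda\sqrt{\frac{\Lambda_1N}n}+C\delta\,\frac{\Lambda_1N}n=o(N/n).\tag{20}$$

*Step 5: combine the three ranges.* By Lemma 4.1(iii) and (14), adding (18)–(20) incurs an error of at most $C\delta\Lambda_1N/n=o(N/n)$. Thus

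$$\mathbb E\,\mathbb E_{\mathbb Q}\,\xi(X_0)\ge\frac{c_\phi}3\,\frac Nn.$$

Extend $\xi$ to $\mathbb R^D$, as a function of the first $2d$ coordinates, with the same Lipschitz constant and sup norm. Consider the event that the output differs from $X_{t_0}$, or that $X_{t_0}$ and $X_0$ differ by more than $\sqrt{t_0}\log n$ in these coordinates. By Lemma D.1 and (2), its $\mathbb Q$-probability is at most $C\mathcal H\log n+Cn^{-4}$.

So replacing $X_0$ by the output, and the initial law by $\mathcal N(0,I_D)$, changes the expectation by at most

$$C\frac\delta h\sqrt{t_0}\log n+C\delta\,\frac{\Lambda_1N}n\log n+Cn^{-4}.$$

This is $o(N/n)$ by (15) and (16). Hence $\mathbb E[\widehat P\xi-P^\circ\xi]\ge c_\phi N/(4n)$. Outside an event of negligible probability, $\mathrm{Lip}(\xi)\le C\delta/h$. It follows that

$$\mathbb E\,\mathsf W_1(P^\circ,\widehat P)\ge c\,\frac h\delta\,\frac Nn=\frac{c\,h\sqrt{N/n}}{\log n}.\qquad∎$$

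### D.3 Proof of Theorem 5.1(ii)

Now $S\ge\Lambda_0(D+n)$. By (4) and Proposition 3.1(i), $\mathcal L^{P_n}_{[t_0,T]}(\hat s)\le n^{-5}$. Girsanov and Pinsker give $\mathrm{TV}(\widehat P,(P_n)_{t_0})=o(1)$. For the guarded sampler, this also uses Lemma D.1 with $P_n$ in place of $P_0$.

Let $\epsilon=cn^{-1/d}$, with $c$ so small that any $n$ balls of radius $\epsilon$ have total $P^\circ$-mass at most $1/2$. Let $f(x)$ be the distance from $x$ to the sample in the first $2d$ coordinates, truncated at $\epsilon$. Then

$$P^\circ f\ge\epsilon/2,\qquad\widehat Pf\le C\sqrt{t_0}+o(\epsilon).$$

This proves the claim if $C\sqrt{t_0}\le\epsilon/4$. Otherwise, (13) proves it. ∎

### D.4 Proof of Theorem 5.2

*Part (i).* Proposition 3.2 gives the first two terms of $\mathfrak R(S)$. If $S<\Lambda D$, the first term is $\gtrsim_{\log}1$ and dominates the third. Otherwise, Theorem 5.1 gives the third term.

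*Part (ii).* The guarded output lies within $C\log^2n$ of $o$. This settles the case $S<\Lambda_0D$. It also lets us replace the generated path law by $\mathbb Q$ at a cost of at most $n^{-4}$.

*Step 1: compare the outputs under $\mathbb Q$ and $\mathbb P$.* For a 1-Lipschitz $f$, write

$$f(\hat y_0)=f(o)+\sum_{j=0}^J\big[f(\hat y_j)-f(\hat y_{j+1})\big].$$

The $j$th term is bounded by $\rho_j$. For $j\ge1$, it depends only on the path at times $t\ge t_{j-1}$. Hence

$$|\mathbb E_{\mathbb Q}f(\hat y_0)-\mathbb E_{\mathbb P}f(\hat y_0)|\le2\rho_0+C\sum_{j=1}^J\rho_jH_j.$$

*Step 2: compare the output with $X_0$ under $\mathbb P$.* If no $\mathcal B_j$ occurs, then $\|\hat y_0-X_0\|\le2\rho_0$. If $j$ is the largest index for which $\mathcal B_j$ occurs, then $\|\hat y_{j+1}-X_0\|\le\rho_j$, and so $\|\hat y_0-X_0\|\le\rho_0+5\rho_j$. With Lemma D.1 and Step 1, this gives

$$\mathsf W_1(P_0,\widehat P)\lesssim_{\log}n^{-1/2}+\sum_{j=1}^J\sigma_{t_{j-1}}H_j.$$

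*Step 3: bound each slab.* Put $\sigma=\sigma_{t_{j-1}}$, and take $\varepsilon$ and $h_0$ from Proposition 3.1(ii). If $\sigma<\varepsilon$, then $\sigma H_j\le\varepsilon$. Otherwise, Proposition 3.1(ii) and both bounds of Proposition 4.2 give

$$\mathbb E\,\sigma H_j\lesssim_{\log}\varepsilon+h_0^{\beta+1}+\sigma\sqrt{\frac{\min\{n,\ S,\ \sigma^{-d}\}}n}.$$

Since $d>2$, the last term is largest at $\sigma^{-d}=S\wedge n$, where it equals $(S\wedge n)^{1/2-1/d}n^{-1/2}$. Summing over the $O(\log n)$ slabs completes the proof. ∎

### D.5 Proofs of the corollaries

*Corollary 5.3.* The first two terms of $\mathfrak R$ are nonincreasing in $S$, and the third is nondecreasing. The second term equals the third at $S_p=n^{d/(d+2\beta)}$. The first term equals the third at

$$S_g=\begin{cases}(D^{2k}n^d)^{1/(2k+d-2)},&D\le n^{1-1/k},\\ Dn^{1/k},&D\ge n^{1-1/k}.\end{cases}$$

So $\min_S\mathfrak R(S)$ is comparable to the third term evaluated at $S_p\vee S_g$. We have $S_g\le S_p$ exactly when $D\le D_\star$, and substitution gives (1). If the optimal size lies in $(n/\Lambda,n\Lambda)$, increasing it to $\lceil n\Lambda\rceil$ costs only a logarithmic factor. ∎

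*Corollary 5.4.* If $S\ge\Lambda(D\vee n)$, apply Theorem 5.1(ii), which holds on every grid. Otherwise, Proposition 3.2 gives a lower bound $\gtrsim_{\log}(1\wedge D/n)^{k/d}$. ∎
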